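\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A sharp bound on the instability of cooperation in EOQ models with item-dependent exemptable ordering costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study joint ordering by firms with constant demands, linear holding costs and no shortages. The cost of an order depends in an arbitrary way on which items it contains and, for given items, does not increase with the quantities. Purchase costs with all-units or incremental discounts may be added, and coalitions may use any ordering policy. We prove that, when order sizes have no upper bound, the optimal total cost can always be divided so that no coalition pays more than $\gamma$ times its own optimal cost, where
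$$\gamma=\min_{0<r<1}\left\{\frac{r}{1-r}+\frac{2(1-r)e^r}{r}\right\}=3.908\ldots$$
No smaller constant works. Our extremal problems waive the ordering cost for prescribed sets of items, with a minimum quantity of each. We also show that adding one truck capacity can make the best factor exponential in the number of firms. Finally, if there is a single threshold on the order price, the game without exemption is non-decreasing and concave, and each coalition splits into an exempt group with a common cycle and a paying group, then the core is non-empty.
\end{abstract}

\section{Introduction}

A distributor can often avoid shipping charges by ordering enough. Several distributors who order together reach that point with less stock, and they must then agree on how to divide the cost. \citet{F24} modelled this situation as an Economic Order Quantity (EOQ) problem with exemptable ordering costs. In their model the charge is the same for every order below a threshold, and the members of a coalition follow a common cycle. They proved that a proportional rule gives allocations in the core.

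The terms offered by suppliers can be less uniform. Charges may depend on the items shipped, each supplier may have its own catalogue and threshold, and a rebate may require purchases in several product lines. \citet{F24} asked what happens when ordering costs depend on the firms involved, when there are further quantity discounts, and when order sizes are bounded. These questions lead to a more basic one: how much stability can be guaranteed without knowing the details of the tariff? We first review the related literature.

\citet{Meca04} introduced inventory games with a constant ordering cost and showed that their SOC-rule gives core allocations. \citet{Dror07} added individual ordering costs and found that, with a common cycle, the core can be empty. \citet{Anily07} obtained a concave game by using power-of-two policies instead. For submodular ordering costs, \citet{Zhang09} proved that the power-of-two game has a non-empty core, and \citet{He12} proved that it is concave. \citet{Fed92} had shown that such policies are within $6\%$ of optimal, so these allocations are nearly stable against all policies. In all these models the ordering cost is independent of the quantities. \citet{Cov15} studied stable group purchases with bundle discounts, but in a static market without inventories.

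Exemptions raise a difficulty that those inventory models do not have. Removing unwanted goods from an order may increase its cost. A firm may therefore have to accept deliveries that it does not yet need, while still being protected against shortages. As far as we know, no stability guarantee independent of the number of firms was available for general tariffs of this kind.

We determine the best such guarantee. For every discount tariff in the sense of Definition~\ref{def:tariff}, there is an allocation of the optimal total cost that charges each coalition at most $\gamma=3.908\ldots$ times what it could achieve alone with any policy (Theorem~\ref{th:upper}). The constant is optimal, even for tariffs that take only the values $0$ and $a$ (Theorem~\ref{th:lower}). It comes from the $M/D/1$ queue: compulsory deliveries play the role of jobs, and the idle periods have to be covered by additional purchases.

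Several of our tools have precedents. The lower bound on costs is a version, with holding costs, of the frequency relaxation of \citet{Adel03}; see also \citet{AK05}. The use of dual prices as allocations goes back to \citet{Owen75}, and memoryless schedules were used to realise prescribed frequencies by \citet{Bar02}. The sharpness proof uses a standard supermodularity argument \citep{Topkis78} and a choice of scale like the one in the regularity lemma of \citet{Sz78}. Section 5 relies on a property of weighted averages that \citet{Barre23} discovered in assortment optimisation.

The paper is organised as follows. Section 2 presents the model. Section 3 constructs the allocation and an ordering policy, and Section 4 shows that the constant cannot be improved. Section 5 obtains exact stability for a single threshold and a restricted class of policies. Section 6 deals with bounded order sizes, and Section 7 lists what remains open.

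\section{An EOQ problem with item-dependent exemptable ordering costs}

Each firm sells one item with a constant demand rate. Lead times are zero and shortages are not allowed. A problem $P$ has the following parameters:
\begin{itemize}
\item $N$ is the finite set of firms.
\item $d_i>0$ is the demand rate of firm $i$.
\item $h_i>0$ is its holding cost per unit of product and unit of time. We write $H_i=h_id_i$.
\item $K$ is the tariff, which assigns a finite non-negative cost to every order.
\end{itemize}
We measure quantities by the time they last, so $Q_i$ units of item $i$ are recorded as $t_i=Q_i/d_i$. An \emph{order} is a non-zero vector $t\in\R^N_+$, and $\sigma(t)=\{i:t_i>0\}$ is its set of items. For $x\in\R^N$ we write $x(S)=\sum_{i\in S}x_i$.

\begin{definition}\label{def:tariff}
$K$ is a discount tariff if for every order $t$ there is $p\in\R^N_+$ such that $p\cdot t\le K(t)$ and
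\begin{equation}\label{eq:disc}
K(t')\le K(t)+p\cdot(t'-t)\qquad\text{whenever } t'\ge t \text{ and }\sigma(t')=\sigma(t).
\end{equation}
It is an exemptable tariff if we can always take $p=0$.
\end{definition}

Orders with different sets of items are never compared in this definition. Let $C_i>0$ be the acquisition cost of the demand of $i$ per unit of time, so that $C\cdot t$ is the price of the order $t$. The following are discount tariffs:
\begin{itemize}
\item An arbitrary ordering cost $a(\sigma(t))\ge0$ that is waived when $C\cdot t\ge B$, or when every item ordered reaches its own minimum quantity. Here $p=0$.
\item An all-units discount $K(t)=\pi(t)\cdot t$, where the price vector $\pi(t)\ge0$ is non-increasing in $t$. Here $p=\pi(t)$.
\item An incremental discount $K(t)=u(C\cdot t)$, where $u\ge0$ is concave and non-decreasing. Here $p=u'_+(C\cdot t)\,C$.
\item Sums and minima of finitely many discount tariffs. Minima describe a choice among suppliers.
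\end{itemize}

A \emph{policy} for a non-empty coalition $S$ is a sequence of orders $t^m$, with $\sigma(t^m)\subseteq S$, placed at times $0\le s_1\le s_2\le\cdots\to\infty$, such that
$$I_i(s)=\sum_{s_m\le s}t^m_i-s\ \ge\ 0\qquad\text{for all } i\in S,\ s\ge0 .$$
Its average cost is
$$\limsup_{T\to\infty}\frac1T\left(\sum_{s_m\le T}K(t^m)+\int_0^T\sum_{i\in S}H_iI_i(s)\,ds\right).$$
Let $c^P(S)$ be the infimum of this cost over all policies, with $c^P(\emptyset)=0$. The game $(N,c^P)$ is subadditive, because disjoint coalitions can run their policies side by side. For $\beta\ge1$, its \emph{$\beta$-core} \citep[cf.][]{FK93} is
$$\{x\in\R^N\ |\ x(N)=c^P(N)\text{ and }x(S)\le\beta\,c^P(S)\text{ for all }S\subseteq N\}.$$
The $1$-core is the core. If firms own several items, we take the items as players and add up their shares. This preserves the inequalities for all coalitions of firms.

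When adding a new item never makes an order more expensive, the hd-proportional rule of \citet{F24} remains stable with unrestricted policies.

\begin{proposition}
If $K(t')\le K(t)$ for all orders $t'\ge t$, then the allocation $x_i=H_ic^P(N)/H(N)$ belongs to the core.
\end{proposition}
\begin{proof}
Take a policy for $S$. At each ordering instant, let every firm outside $S$ add to one of the orders just enough to last until the next ordering instant. Its stock is then at most $I_i(s)$ for every $i\in S$, and the ordering costs do not increase. Hence $c^P(N)\le c^P(S)H(N)/H(S)$.
\end{proof}

Once the tariff depends on the items, it is no longer enough to divide the firms into groups with common cycles.

\begin{example}\label{ex:three}
Take three firms with $H_i=1$. An order is free if it contains exactly two items and its quantities add up to at least $2$. Any other order costs $a\ge1$. Each pair can operate at cost $1$. Every partition of $N$ has a group of one or three firms, which pays at least $\sqrt{2a}$ with a common cycle. With such policies, any allocation charges some pair at least $\frac23\sqrt{2a}$, so no constant factor is possible.

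Now order the pairs $\{1,2\}$, $\{2,3\}$, $\{3,1\}$ in rotation, one every $2/3$ units of time. Give $4/3$ to the first firm of the pair and $2/3$ to the second. After an initial purchase all orders are free, and the average cost is $5/3$.
\end{example}

\section{An approximately stable allocation rule}

Throughout the paper,
$$\phi(r)=\frac{r}{1-r}+\frac{2(1-r)e^r}{r},\qquad \gamma=\min_{0<r<1}\phi(r)=3.908\ldots$$
The minimum is attained near $r=0.629$.

A \emph{plan} for $z\in\R^N_+$ is a finite list of orders $t^j$ and frequencies $f_j>0$ with $\sum_jf_jt^j=z$. Its \emph{value} is
$$\sum_jf_j\Big(K(t^j)+\frac12\sum_{i\in N}H_i(t^j_i)^2\Big).$$
This is what the plan would cost if each firm received each delivery just as its stock ran out. Let $\Lambda(z)$ be the infimum of the values of the plans for $z$. The function $\Lambda$ is finite, positively homogeneous and subadditive, so it has a subgradient $y$ at the interior point $\one=(1,\ldots,1)$. Homogeneity gives $y(N)=\Lambda(\one)$ and
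\begin{equation}\label{eq:price}
y\cdot t\le\Lambda(t)\le K(t)+\frac12\sum_{i\in N}H_it_i^2\qquad\text{for every order }t.
\end{equation}
We call $y$ a \emph{price vector}. Our rule divides $c^P(N)$ in proportion to $y$. For a constant tariff $a$ we get $y_i=H_i\sqrt{2a/H(N)}$, which is the SOC-rule. In Example~\ref{ex:three}, $y=(1/2,1/2,1/2)$.

\begin{proposition}\label{pr:price}
For every tariff and every $S\subseteq N$, $y(S)\le c^P(S)$.
\end{proposition}
\begin{proof}
Take a policy for $S$ with finite average cost. Between orders $I_i^2/2$ decreases at rate $I_i$, and the order $t^m$ increases it by at least $(t_i^m)^2/2$. Thus
$$\int_0^TI_i(s)\,ds\ge\frac12\sum_{s_m\le T}(t^m_i)^2-\frac12I_i(T)^2 .$$
By (\ref{eq:price}), the cost incurred up to $T$ is at least
$$\sum_{i\in S}\Big(y_i\,(T+I_i(T))-\frac12H_iI_i(T)^2\Big).$$
Since the average cost is finite, the stocks are bounded along some sequence of times $T\to\infty$. Divide by $T$ and take the limit along that sequence.
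\end{proof}

To turn a plan into a policy we use a single-server queue. Jobs of finitely many types $j$, with sizes $t_j>0$, arrive on $\R$ in independent Poisson processes of rates $\lambda_j$, with $r=\sum_j\lambda_jt_j<1$. The server works at unit speed, and $W(s)$ is the stationary workload. We have $\Pr(W=0)=1-r$, and the Pollaczek--Khinchine formulas \citep{Asm03} state that, for $\eta>0$,
\begin{equation}\label{eq:PK}
\E W=\frac{\sum_j\lambda_jt_j^2}{2(1-r)},\qquad
\E e^{-\eta W}=\frac{(1-r)\eta}{\eta-\sum_j\lambda_j(1-e^{-\eta t_j})}.
\end{equation}

\begin{lemma}\label{le:queue}
Mark the jobs independently, so that marked jobs of type $j$ have rate $\nu_j\in(0,\lambda_j]$, and put $\nu=\sum_j\nu_j$. Let $D(s)$ be the time elapsed since the last marked arrival. Then
$$\E\big[D\,1_{\{W=0\}}\big]\le\frac{(1-r)e^r}{\nu}.$$
\end{lemma}
\begin{proof}
By continuity there is $\eta>0$ such that
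\begin{equation}\label{eq:eta}
\eta-\sum_j(\lambda_j-\nu_j)(1-e^{-\eta t_j})=\nu .
\end{equation}
Let $V(u)$, $u\ge0$, be the workload of a queue that starts from $W(0)$ and receives only the unmarked jobs. Stationarity and independence give
$$\Pr(D>u,\ W=0)=e^{-\nu u}\Pr(V(u)=0).$$
Put $\psi(u)=\E e^{-\eta V(u)}$. By Dynkin's formula and (\ref{eq:eta}), $\psi$ is absolutely continuous and $\psi'(u)=\nu\psi(u)-\eta\Pr(V(u)=0)$ almost everywhere. Multiply by $e^{-\nu u}$ and integrate over $u\ge0$. Using (\ref{eq:PK}) and (\ref{eq:eta}), we obtain
$$\E\big[D\,1_{\{W=0\}}\big]=\frac{\psi(0)}{\eta}=\frac{1-r}{\sum_j\nu_je^{-\eta t_j}}.$$
Let $r'=\sum_j\nu_jt_j\le r$. Equation (\ref{eq:eta}) implies $\nu\ge\eta(1-r+r')$. By Jensen's inequality,
$$\sum_j\nu_je^{-\eta t_j}\ge\nu e^{-\eta r'/\nu}\ge\nu e^{-r'/(1-r+r')}\ge\nu e^{-r},$$
which proves the lemma.
\end{proof}

\begin{proposition}\label{pr:policy}
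If $K$ is a discount tariff, then for every plan for $\one$ there is a policy for $N$ whose average cost is at most $\gamma$ times the value of the plan.
\end{proposition}
\begin{proof}
Let $r$ minimise $\phi$. Place orders of type $j$ at the points of independent Poisson processes on $\R$ with rates $rf_j$. Each order of type $j$ contains $t^j$, together with supplements that we now define.

Fix a firm $i$. Regard each order of a type $j$ with $t_i^j>0$ as a job of size $t^j_i$. The resulting queue has load $r$. Its workload $W_i$ is the stock left from these compulsory quantities, which satisfy the demand whenever $W_i>0$. The numbers $q_j=f_jt_i^j$ add up to one. Put
$$\tau=\sum_jq_jt_i^j=\sum_jf_j(t_i^j)^2 .$$
Firm $i$ marks each job of type $j$ independently with probability $\min\{1,2t_i^j/\tau\}$. Any demand arising while $W_i=0$ is bought in advance, as a supplement to the last order that $i$ marked. Thus there are no shortages, and no order changes its set of items.

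The marked rates are $\nu_j=rq_j\min\{1/t_i^j,2/\tau\}$. Since $\min\{1/t,2/\tau\}\ge(2\tau-t)/\tau^2$ for all $t>0$, we have
\begin{equation}\label{eq:marks}
\nu\ge r/\tau\qquad\text{and}\qquad \nu_j/\nu\le2q_j .
\end{equation}
The supplementary stock at time $0$ is the total length of the idle time between $0$ and the next marked order. By stationarity, its expectation is
$$\int_0^\infty\Pr\big(W_i(u)=0,\ D(u)>u\big)\,du=\E\big[D\,1_{\{W_i=0\}}\big].$$
Hence (\ref{eq:PK}), Lemma~\ref{le:queue} and (\ref{eq:marks}) bound the expected stock of $i$ by
\begin{equation}\label{eq:stock}
\frac{r\tau}{2(1-r)}+\frac{(1-r)e^r\tau}{r}=\frac\gamma2\sum_jf_j(t_i^j)^2 .
\end{equation}

At a fixed time, the last order marked by $i$ has type $j$ with probability $\nu_j/\nu$. So the supplements of $i$ in orders of type $j$ have mean rate at most $2f_jt_i^j$. Let $p^j$ be the vector associated with $t^j$ in Definition~\ref{def:tariff}. By (\ref{eq:disc}), the cost of an order of type $j$ is at most $K(t^j)$ plus its supplements valued at $p^j$. These upper bounds accumulate at a mean rate of at most
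\begin{equation}\label{eq:order}
r\sum_jf_jK(t^j)+2\sum_jf_j\,p^j\cdot t^j\le3\sum_jf_jK(t^j)\le\gamma\sum_jf_jK(t^j).
\end{equation}

The marked Poisson processes are ergodic. Almost surely, the time averages of the stocks, of the numbers of orders and of the supplements converge to their means. Fix such a realisation, keep its orders after time $0$, and buy its stock at time $0$ in one initial order. This is a policy, and (\ref{eq:stock}) and (\ref{eq:order}) give the required bound.
\end{proof}

\begin{theorem}\label{th:upper}
Let $P$ be a problem with a discount tariff, and let $y$ be a price vector. Then $y(N)\le c^P(N)\le\gamma\,y(N)$, and a multiple of $y$ belongs to the $\gamma$-core of $(N,c^P)$.
\end{theorem}
\begin{proof}
The inequalities follow from Propositions~\ref{pr:price} and~\ref{pr:policy}, since $y(N)=\Lambda(\one)$. Choose $\beta\in[1,\gamma]$ with $\beta y(N)=c^P(N)$. Then $\beta y(S)\le\beta c^P(S)\le\gamma c^P(S)$ for every $S$.
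\end{proof}

\section{A family of extremal problems}

The policy of Section 3 makes no attempt to coordinate the deliveries of different firms. We now construct problems in which coordination gains almost nothing. Two features are responsible. There is a firm for every possible pattern of participation, so any schedule looks random to a typical firm. Moreover, the firms operate on many time scales, and the ordering frequency must be nearly constant on most of them.

Fix an integer $n\ge2$, and put $k=n^8$, $L=n^4$, $G=\{1,\ldots,k^2\}$ and $A_\ell=n^{2\ell-1}$ for $\ell=1,\ldots,L$. The problem $P_n$ is defined as follows:
\begin{itemize}
\item $N$ is the disjoint union of levels $N_1,\ldots,N_L$. Level $\ell$ has one firm for every pair $(\Gamma,\theta)$, where $\Gamma\subseteq G$, $|\Gamma|=k$, and $\theta$ is a map from $\Gamma$ to $\Z/A_\ell\Z$.
\item $H_i=2/(LA_\ell|N_\ell|)$ for $i\in N_\ell$.
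\item For $g\in G$ and $z\in\Z$, the \emph{basket} $S_{g,z}$ consists of the firms $(\Gamma,\theta)$, of all levels $\ell$, with $g\in\Gamma$ and $\theta(g)\equiv z\pmod{A_\ell}$.
\item An order is free if its set of items is a basket and each of its firms of level $\ell$ receives at least $A_\ell$, for every $\ell$. Any other order costs $a=4n^{2L}$.
\end{itemize}
This is an exemptable tariff.

Consider any policy for $N$. A \emph{block of level $\ell$}, $0\le\ell\le L$, is an interval $Q=[mn^{2\ell},(m+1)n^{2\ell})$ with $m\ge0$ an integer. Its \emph{density} $\rho(Q)$ is the number of orders placed in $Q$, divided by $k|Q|$. A block $Q$ of level $\ell\ge1$ has length $nA_\ell$ and consists of $n^2$ sub-blocks $Q'$ of level $\ell-1$. Define
$$\Delta(Q)=\frac1{n^2}\sum_{Q'}e^{-\rho(Q')}-e^{-\rho(Q)},$$
which is non-negative by convexity. We say that $Q$ is \emph{regular} if $\Delta(Q)\le n^{-3}$. The next lemma is the main step, and its proof is in the Appendix.

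\begin{lemma}\label{le:block}
For every $\varepsilon>0$ the following holds for all sufficiently large $n$. For every policy for $N$ in $P_n$ and every regular block $Q$ of level $\ell\ge1$ in which all orders are free,
$$\frac1{|N_\ell|}\sum_{i\in N_\ell}\int_QI_i(s)\,ds\ge(\gamma-\varepsilon)\frac{A_\ell|Q|}{2}.$$
\end{lemma}

\begin{theorem}\label{th:lower}
For every $\beta\in[1,\gamma)$, the $\beta$-core of $(N,c^{P_n})$ is empty for all sufficiently large $n$. Hence the constant in Theorem~\ref{th:upper} is optimal, even for exemptable tariffs with only two values.
\end{theorem}
\begin{proof}
Let $S_g$ be the coalition of the firms with $g\in\Gamma$. After an initial purchase, it can order the basket $S_{g,z}$ with the minimum quantities at each time $z=1,2,\ldots$ These orders are free, and each member of level $\ell$ has average stock $A_\ell/2$. Since $S_g$ contains a fraction $1/k$ of each level, $c^{P_n}(S_g)\le1/k$. Every firm belongs to exactly $k$ of these $k^2$ coalitions. An allocation $x$ in the $\beta$-core would therefore give
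\begin{equation}\label{eq:cover}
c^{P_n}(N)=\frac1k\sum_{g\in G}x(S_g)\le\beta .
\end{equation}

Now take any policy for $N$ and a block $Q_0$ of level $L$. If some order in $Q_0$ is not free, the cost incurred in $Q_0$ is at least $4|Q_0|$. Suppose that all are free. Summing over the blocks $Q\subseteq Q_0$ of levels $1,\ldots,L$, we get the telescoping sum
$$\sum_Q|Q|\Delta(Q)=\sum_{Q'\subseteq Q_0\text{ of level }0}e^{-\rho(Q')}-|Q_0|e^{-\rho(Q_0)}\le|Q_0| .$$
The lengths of these blocks $Q$ add up to $L|Q_0|$, and those of the irregular ones add up to at most $n^3|Q_0|=L|Q_0|/n$. By Lemma~\ref{le:block}, in each regular block $Q$ of level $\ell$ the firms of $N_\ell$ incur a holding cost of at least $(\gamma-\varepsilon)|Q|/L$. Thus, in both cases, the cost incurred in $Q_0$ is at least $(\gamma-\varepsilon)(1-1/n)|Q_0|$. It follows that
$$c^{P_n}(N)\ge(\gamma-\varepsilon)(1-1/n),$$
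which contradicts (\ref{eq:cover}) when $\varepsilon$ is small and $n$ is large.
\end{proof}

The problems $P_n$ require a minimum quantity of each item in a basket. With ordinary thresholds on the order price and several suppliers, a factor of at least $2$ is still necessary.

\begin{example}\label{ex:two}
For $k\ge2$, take $k^2$ suppliers and one firm for each set of $k$ suppliers, with $C_i=1$ and $H_i=2/|N|$. Supplier $g$ sells the items of the coalition $S_g$ of firms whose set contains $g$. An order is free if its items lie in some $S_g$ and its price is at least $B=|N|/k$. Other orders cost $2k^2$. A common cycle of length one gives $c^P(S_g)\le1/k$. As in (\ref{eq:cover}), a non-empty $\beta$-core requires $c^P(N)\le\beta$.

Consider a policy for $N$ of average cost less than $2$, and a sequence of times $T\to\infty$ along which its stocks are bounded. Up to $T$ it places at most $kT+O(1)$ free orders and, for large $T$, at most $T/k^2$ other orders. Let $u(s,v)$ be the number of orders in $(s,s+v]$, counting each paid order $k^2$ times. Its average over $s\in[0,T-v]$ is at most $(k+1)v+o(1)$. The fraction of firms with no delivery in $(s,s+v]$ is at least $(1-u(s,v)/(k^2-k))_+^k$, and these firms have $I_i(s)\ge v$. By Jensen's inequality and Fatou's lemma, the average cost is at least
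$$2\int_0^\infty\Big(1-\frac{(k+1)v}{k^2-k}\Big)_+^k\,dv=\frac{2k(k-1)}{(k+1)^2}.$$
This is therefore a lower bound on $c^P(N)$, and it tends to $2$.
\end{example}

\section{A problem with a single threshold}

In this section there is one supplier, who charges $a(\sigma(t))$ unless $C\cdot t\ge B$, where $B>0$. \citet{F24} singled out the cases $a(S)=\sum_{i\in S}a_i$ and $a(S)=\max_{i\in S}a_i$, and observed that subadditivity is generally lost. We show that exact stability holds if each coalition may split into an exempt group and a paying group. In contrast to Sections 3 and 4, this result concerns a restricted class of policies.

A non-empty group $F$ that orders for exactly $B$ with a common cycle has cost $e(F)=BH(F)/(2C(F))$. Put $e(\emptyset)=0$. Let $c_0(S)$ be the cost of $S$ without the exemption, and define
$$\hat c(S)=\min_{F\subseteq S}\{e(F)+c_0(S\setminus F)\}.$$
We assume that $c_0$ vanishes on the empty set and is non-decreasing and concave, that is, submodular. This covers the following cases:
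\begin{itemize}
\item If $a(S)=\sum_{i\in S}a_i$, take $c_0(S)=\sum_{i\in S}\sqrt{2a_iH_i}$. By the Cauchy--Schwarz inequality, paying firms gain nothing from a common cycle, and merging exempt groups never increases the cost. So $\hat c(S)$ is the cost of an optimal partition of $S$ into groups with common cycles.
\item If $a$ is non-decreasing and submodular with $a(\emptyset)=0$, as is $\max_{i\in S}a_i$, take the optimal cost of a power-of-two policy with a fixed base period. This cost is non-decreasing, and it is submodular by \citet{He12}.
\end{itemize}

\begin{theorem}\label{th:single}
Under this assumption on $c_0$, the core of $(N,\hat c)$ contains a non-negative allocation.
\end{theorem}
\begin{proof}
Let $\bar e(F)=\min\{e(F'):F\subseteq F'\subseteq N\}$. This function is non-decreasing and vanishes on the empty set. It is also submodular. This is the counterpart of Lemma 3.5 of \citet{Barre23}, and we give the argument for completeness.

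Write $e_i=e(\{i\})$, so that $e(F)$ is the average of the $e_i$ with weights $C_i$. Take non-empty $F_1,F_2$ with $\lambda_1=\bar e(F_1)\le\lambda_2=\bar e(F_2)$. The set $U_j=F_j\cup\{i:e_i\le\lambda_j\}$ minimises $\sum_{i\in U}C_i(e_i-\lambda_j)$ over $U\supseteq F_j$. This minimum is zero, so $e(U_j)=\lambda_j$. Both sets contain a firm with least $e_i$, and $e_i>\lambda_2$ on $U_1\setminus U_2$. Therefore
$$e(U_1\cup U_2)-\lambda_2=\frac{\sum_{i\in U_1\setminus U_2}C_i(e_i-\lambda_2)}{C(U_1\cup U_2)}\le\frac{\sum_{i\in U_1\setminus U_2}C_i(e_i-\lambda_1)}{C(U_1\cap U_2)}=\lambda_1-e(U_1\cap U_2).$$
Hence $\bar e(F_1\cup F_2)+\bar e(F_1\cap F_2)\le\lambda_1+\lambda_2$.

The polymatroid intersection theorem \citep{Edm70} applies to any two non-decreasing submodular functions that vanish on the empty set. It gives $x\in\R^N_+$ with $x(S)\le\min\{\bar e(S),c_0(S)\}$ for every $S$, and
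$$x(N)=\min_{F\subseteq N}\{\bar e(F)+c_0(N\setminus F)\}.$$
Since $c_0$ is non-decreasing, this minimum equals $\hat c(N)$. Finally, for $F\subseteq S$ we have $x(S)=x(F)+x(S\setminus F)\le e(F)+c_0(S\setminus F)$. So $x(S)\le\hat c(S)$.
\end{proof}

\section{A problem with bounded order sizes}

We return to unrestricted policies, but suppose that every order has to fit in a truck. Formally, there are weights $b_i>0$, and only orders with $b\cdot t\le1$ are allowed. Several trucks may still be sent at once. The supplements used in Proposition~\ref{pr:policy} may now be infeasible, and no constant bound survives.

\begin{theorem}\label{th:cap}
For every even $L\ge4$ there is a problem with $3L+1$ firms, an exemptable tariff and one truck capacity whose $\beta$-core is empty for all $\beta<2^{L-2}$.
\end{theorem}
\begin{proof}
Put three firms on each level $\ell=0,\ldots,L-1$, and a single firm $*$ on level $L$. For a firm of level $\ell$ let $w_i=(-2)^\ell$ and $H_i=|w_i|$. Then $w(N)=1$. A \emph{triple of type $\ell$}, $0\le\ell<L$, consists of two firms of level $\ell$ and one of level $\ell+1$. Every triple $S$ has $w(S)=0$.

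Fix $\varepsilon\in(0,1)$. An order is free if its items form a triple and each quantity is at least $\varepsilon$, or if its only item is $*$ and its quantity is at least $1$. Other orders cost $4^L$. The weights depend only on the level, and are defined by $b_L=1$ and $2b_\ell+b_{\ell+1}=1/\varepsilon$. They all lie in $(0,1/\varepsilon)$. The minimum quantities fill the truck, so each free order contains exactly those quantities.

Spread the total weight $m_\ell=1+\frac12(-\frac12)^\ell$ equally over the triples of type $\ell$, and give $\{*\}$ the weight $2^{-L}$. We have $2m_0=3$, $2m_\ell+m_{\ell-1}=3$ for $1\le\ell<L$, and $m_{L-1}+2^{-L}=1$. So the coalitions containing any given firm have total weight one. Each triple $S$ has cost at most $\varepsilon H(S)/2$, and $\{*\}$ has cost at most $2^{L-1}$. For small $\varepsilon$ the weighted sum of these costs is at most $1$. A non-empty $\beta$-core therefore requires $c^P(N)\le\beta$.

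For any policy for $N$, consider $Z(s)=\sum_iw_iI_i(s)$. It decreases at unit speed between orders, and each free order increases it by $0$ or $2^L$. The holding cost rate is at least $|Z(s)|$, and hence at least the distance from $Z(s)$ to $2^L\Z$. In an interval of length $2^L$ with only free orders, this distance integrates to $4^L/4$. An interval containing a paid order costs at least $4^L$. Thus $c^P(N)\ge2^{L-2}$.
\end{proof}

\section{Concluding remarks and further research}

We have determined how far joint ordering can be from stability when ordering costs depend on the items and may be waived or discounted. Without capacities, the worst factor over all discount tariffs is exactly $\gamma=3.908\ldots$, and a rule based on dual prices attains it. Example~\ref{ex:three} and Theorem~\ref{th:cap} show that the guarantee fails if the firms must form groups with common cycles, or if orders have a capacity.

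Two questions remain open. First, for several suppliers with ordinary thresholds on the order price, we only know that the worst factor lies between $2$ and $\gamma$. Second, Theorem~\ref{th:single} restricts the policies, and we do not know whether the core is always non-empty for a single threshold, additive ordering costs and unrestricted policies.

\section*{Appendix}

This appendix proves Lemma~\ref{le:block}. We begin with some notation and an auxiliary lemma.

Let $X$ be a finite multiset of points in $[0,n)$, and let $X[u,s]$ be its number of points in $[u,s]$. For $s\in[0,n)$ put
$$W_X(s)=\max_{0\le u\le s}\{X[u,s]-(s-u)\},$$
and let $R_X(s)$ be the distance from $s$ to the first point of $X\cup\{n\}$ strictly after $s$. Define
$$J(X)=\int_0^n\max\{W_X(s),R_X(s)\}\,ds .$$
Suppose that the deliveries of a firm during $[0,n)$ take place at the points of $X$, and that each has size at least one. Its stock at $s$ is at least $W_X(s)$, because of what it has received, and at least $R_X(s)$, because shortages are not allowed. So its integrated stock is at least $J(X)$, whatever its initial stock.

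\begin{lemma}\label{le:J}
Adding one point to $X$ changes $J(X)$ by at most $n^2$. Moreover, for all finite multisets $X,Y$,
\begin{equation}\label{eq:super}
J(X+Y)-J(X)\ge\sum_{v\in Y}\big(J(X+\{v\})-J(X)\big).
\end{equation}
\end{lemma}
\begin{proof}
One point changes $W_X(s)$ by at most $1$ and $R_X(s)$ by at most $n$, which gives the first statement. For the second, fix $s$. For $u\in[0,n]$ let $\chi_v(u)=1_{\{u\le v\}}$ if $v\le s$, and $\chi_v(u)=-n1_{\{u>v\}}$ if $v>s$. Each $\chi_v$ is non-increasing, and
$$\max\{W_X(s),R_X(s)\}=\max_{0\le u\le n}F_u(X),\qquad F_u(X)=u-s+\sum_{v\in X}\chi_v(u).$$
Let $u$ and $u'$ attain this maximum for $X+Y$ and $X+Y'$ respectively, where without loss of generality $u\le u'$. Then
$$F_u(X+Y)+F_{u'}(X+Y')\le F_u(X+Y+Y')+F_{u'}(X).$$
Maximising the terms on the right and integrating over $s$, we obtain $J(X+Y)+J(X+Y')\le J(X+Y+Y')+J(X)$. Induction on $|Y|$ gives (\ref{eq:super}).
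\end{proof}

\begin{proof}[Proof of Lemma \ref{le:block}]
Suppose that the lemma fails for some $\varepsilon>0$ along a sequence $n\to\infty$. For each such $n$ choose a policy and a block $Q$, of level $\ell$, that violate it. Divide times and quantities by $A_\ell$ and translate, so that $Q$ becomes $[0,n)$ and its sub-blocks have length $1/n$. Let $X$ be the multiset of delivery times in $Q$ of a firm chosen uniformly from $N_\ell$. All its deliveries have size at least one, so
\begin{equation}\label{eq:contra}
\E J(X)<(\gamma-\varepsilon)\,n/2 .
\end{equation}
Let $\mu$ be the mean measure of $X$, and $|\mu|$ its total mass. A given basket contains the firm with probability $\kappa=1/(kA_\ell)$. Hence $\mu$ gives mass $\rho(Q')/n$ to each sub-block $Q'$.

\medskip\noindent
\emph{Step 1: the density is asymptotically constant.} The quantity $\Delta(Q)$ is the arithmetic mean of the $n^2$ numbers $e^{-\rho(Q')}$ minus their geometric mean. Replacing the largest and the smallest by their geometric mean leaves the overall geometric mean unchanged. The arithmetic-geometric mean inequality then gives
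$$n^{-2}\big(e^{-\rho_{\min}/2}-e^{-\rho_{\max}/2}\big)^2\le\Delta(Q)\le n^{-3},$$
where $\rho_{\min}$ and $\rho_{\max}$ are the extreme densities of the sub-blocks. After passing to a subsequence, both converge to the same $r\in[0,\infty]$.

If $r>2$, then for large $n$ we have $\E W_X(s)\ge\mu[0,s]-s\ge s-2/n$. So $\E J(X)/n\to\infty$, contrary to (\ref{eq:contra}). Thus $r\le2$, and $|\mu|\le3n$ for large $n$.

\medskip\noindent
\emph{Step 2: comparison with a Poisson process.} Label each order in $Q$ with a pair $(g,z)$ that describes its basket. For $\omega=(g,\vartheta)\in\Omega=G\times\Z/A_\ell\Z$, let $Y_\omega$ be the multiset of times of the orders labelled $(g,z)$ with $z\equiv\vartheta\pmod{A_\ell}$.

Draw $\omega_1,\omega_2,\ldots$ independently and uniformly from $\Omega$. Let $\mathcal I$ be the set of the first $k$ indices at which a new value of $g$ appears. These draws describe a uniform firm of $N_\ell$, so we may take $X=\sum_{j\in\mathcal I}Y_{\omega_j}$. Let $M$ be an independent Poisson variable with mean $k$, and put $X'=\sum_{j\le M}Y_{\omega_j}$.

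The expected number of repeated values of $g$ in the first $k$ draws is at most $\binom k2/k^2\le1/2$, and $\E|M-k|\le\sqrt k$. So the symmetric difference of $\mathcal I$ and $\{1,\ldots,M\}$ has expected size at most $1+\sqrt k\le2\sqrt k$. By symmetry, each draw is still uniform on $\Omega$ conditionally on $\mathcal I$ and $M$, and so contributes $|\mu|/k$ points on average. Lemma~\ref{le:J} gives
\begin{equation}\label{eq:couple}
|\E J(X)-\E J(X')|\le\frac{2n^2|\mu|}{\sqrt k}\le\frac6n .
\end{equation}

The numbers of copies of the different $Y_\omega$ in $X'$ are independent Poisson variables with mean $k/|\Omega|=\kappa$. For $\alpha\in[0,1]$, form $Z_\alpha$ from a Poisson number, with mean $\alpha\kappa$, of copies of each $Y_\omega$, and a Poisson number, with mean $(1-\alpha)\kappa$, of copies of each individual point of each $Y_\omega$. All these numbers are independent. Then $Z_1$ has the law of $X'$, and $Z_0$ is a Poisson process $\Pi$ with mean measure $\mu$. Since $J$ grows at most linearly, we can differentiate term by term. By (\ref{eq:super}),
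$$\frac{d}{d\alpha}\E J(Z_\alpha)=\kappa\sum_{\omega\in\Omega}\E\Big[J(Z_\alpha+Y_\omega)-J(Z_\alpha)-\sum_{v\in Y_\omega}\big(J(Z_\alpha+\{v\})-J(Z_\alpha)\big)\Big]\ge0 .$$
Together with (\ref{eq:couple}), this proves that $\E J(X)\ge\E J(\Pi)-6/n$.

\medskip\noindent
\emph{Step 3: passage to the limit.} For a locally finite multiset $Z$ in $\R$ define
$$W(Z)=\sup_{v>0}\{Z(-v,0)-v\},\qquad R(Z)=\sup\big(\{0\}\cup\{v\ge0:Z[0,v]=0\}\big),$$
and let $\Psi=\max\{W,R\}$. In the vague topology, counts of open intervals are lower semicontinuous and counts of compact intervals are upper semicontinuous. So $\Psi$ is lower semicontinuous.

Fix $\xi\in(0,1)$ and put $s=\xi n$. By Step 1, the translate of $\mu$ by $-s$ converges vaguely to $r$ times Lebesgue measure. Hence $\Pi-s$ converges in distribution to a homogeneous Poisson process $\Pi_r$ of rate $r$. Furthermore,
$$\max\{W_\Pi(s),R_\Pi(s)\}\ge\min\{\Psi(\Pi-s),\,n-s\}.$$
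Since $n-s\to\infty$, the portmanteau theorem and then Fatou's lemma in $\xi$ give
$$\liminf_{n}\frac1n\E J(\Pi)\ge\E\Psi(\Pi_r).$$

If $r=0$, then $R(\Pi_r)=\infty$. If $r\ge1$, then $W(\Pi_r)=\infty$ almost surely. If $0<r<1$, then $W(\Pi_r)$ is the stationary workload of a queue with unit jobs arriving at rate $r$, and $R(\Pi_r)$ is an independent exponential variable of rate $r$. By (\ref{eq:PK}) with $\eta=r$,
$$\E\Psi(\Pi_r)=\E W+\frac{\E e^{-rW}}{r}=\frac{r}{2(1-r)}+\frac{(1-r)e^r}{r}=\frac{\phi(r)}2\ge\frac\gamma2 .$$
In every case Step 2 gives $\liminf_n\E J(X)/n\ge\gamma/2$, which contradicts (\ref{eq:contra}).
\end{proof}

\end{document}
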